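# Self-organizing maps: a proof of ordering with two patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the ordering theorem of Erwin, Obermayer and Schulten (1992). The theorem concerns a chain of $N$ neurons with scalar weights, a constant learning step, and a neighborhood function which decreases strictly from the nearest neighbor onward. If the weights are distinct, two patterns suffice to make them monotone: one repeatedly presents the weight of the first neuron, and then the weight of the last. Coincident weights can be separated beforehand, however ties for the winner are broken. The only exception is a chain of at most three neurons with all weights equal, whose neighborhood function does not distinguish the winner from its neighbors; there the theorem can fail. For completeness we also prove the known result that independent patterns from a distribution without atoms order distinct weights with probability one.

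## 1 Introduction

The self-organizing feature map (SOFM) algorithm (Kohonen 1982) adapts the weights of a network of neurons to a stream of input patterns. Each pattern attracts the weight closest to it and, more weakly, the weights of nearby neurons in the network. When the patterns are numbers and the network is a chain, this rule eventually sorts the weights along the chain.

Cottrell and Fort (1987) proved this for a step neighborhood function. Erwin et al. (1992) treated decreasing neighborhood functions, by showing that some finite sequence of patterns orders any given initial state. Their construction creates an ordered group of three neurons and enlarges it one neuron at a time. Here we replace it by a single observation, used once at each end of the chain. The argument needs no induction on the number of ordered neurons, no list of configurations and no estimates.

The paper has four sections. Section 2 fixes the notation. In Sect. 3 we define ordered states, review the earlier proofs and state the results, which are discussed in Sect. 4. Appendix A proves the ordering theorem for distinct weights, and Appendix B reduces coincident weights to that case. Appendix C deals with random patterns and is not needed for the ordering theorem.

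## 2 The SOFM algorithm

The neurons are labeled $s=1,\dots,N$, with $N\ge2$, and we call $1$ and $N$ the *end neurons*. A *state* is a list of weights $w_1,\dots,w_N\in[0,1]$. When a *pattern* $v\in[0,1]$ is presented, a neuron $r$ which minimizes $|w_r-v|$ becomes the *winner*. Ties may be broken in any way. Every weight is then updated by

$$w_s(t+1)=w_s(t)+\epsilon H(|s-r|)\,[v-w_s(t)].\tag{1}$$

Throughout, $0<\epsilon<1$, and the *neighborhood function* satisfies the hypothesis of Erwin et al.,

$$1\ge H(0)\ge H(1)>H(2)>\dots>H(N-1)\ge0.\tag{2}$$

With the abbreviation $a_k=1-\epsilon H(k)$, the update rule becomes

$$w_s(t+1)-v=a_{|s-r|}\,[w_s(t)-v],\tag{3}$$

where

$$0<a_0\le a_1<a_2<\dots<a_{N-1}\le1.\tag{4}$$

Each weight thus moves toward the pattern without passing it. In particular, the weights stay in $[0,1]$ and may themselves be used as patterns.

## 3 Convergence to ordered configurations

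A state is *ordered* if

$$w_1<w_2<\dots<w_N\qquad\text{or}\qquad w_1>w_2>\dots>w_N.\tag{5}$$

These are the two ordered configurations of Erwin et al., and (5) is what their proof establishes.[^1]

An ordered state stays ordered (Kohonen 1988). To see this, suppose that the weights are ascending; the other case follows by reversing the chain. For $s\ge r$ we have $w_{s+1}>v$, since otherwise $w_{s+1}$ would be closer to $v$ than $w_r$ is. Hence

$$a_{s-r}(w_s-v)<a_{s-r}(w_{s+1}-v)\le a_{s+1-r}(w_{s+1}-v).\tag{6}$$

For $s<r$ we likewise have $w_s<v$, and

$$a_{r-s}(w_s-v)\le a_{r-s-1}(w_s-v)<a_{r-s-1}(w_{s+1}-v).\tag{7}$$

By (3), $w_s<w_{s+1}$ holds after the update in both cases. It remains to show that an ordered state can be reached.

Erwin et al. do so with three lemmas and two propositions. They order three consecutive weights by going through six cases, and then lengthen the ordered group by an induction with three further cases. Their key tool is that repeating a pattern sorts the distances to the winner's weight according to distance in the chain. We use, and prove, a special case of the same fact.

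Budinich and Taylor (1995) obtained simpler proofs of one-dimensional ordering from a geometric interpretation. Bouton and Pagès (1993) and Sadeghi (1998) admitted more general pattern distributions; Cottrell et al. (1998) review this work.

The closest precedent known to us is due to Flanagan (1996), who draws patterns from two separated intervals and assumes that every weight moves at every step. His argument first contracts all weights toward one interval. Patterns from the other interval then put an end neuron in an extreme position, and a return to the first interval orders the chain. Flanagan (1997) allows narrower neighborhoods at the price of a third interval. The idea of finishing with an end neuron as the winner should therefore be credited to him.[^2] Our construction differs in placing the pattern exactly on the weight of an end neuron from the start. The winner is then known in advance and does not move, no contraction phase is needed, and $H(N-1)=0$ requires no separate treatment.

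Call a state *exceptional* if $N\le3$, $H(0)=H(1)$ and all its weights are equal. Appendices A and B prove

**Theorem 1.** *Assume $0<\epsilon<1$ and (2), and fix any rule for breaking ties. From every state which is not exceptional, finitely many suitably chosen patterns lead to an ordered state, and the state remains ordered under all further patterns. If the weights are distinct, it suffices to present $w_1$ sufficiently often, and then the resulting value of $w_N$ sufficiently often.*

The exception is not mentioned by Erwin et al., whose proof tacitly takes the weights to be distinct, but it cannot be dropped. In an exceptional state with $N=2$, both weights always receive the same update. The same is true for $N=3$ if ties are awarded to neuron 2. If they are awarded to an end neuron instead, any pattern $v\ne w_1$ separates $w_1$ from $w_3$, after which Theorem 1 applies.

Erwin et al. go on to infer that random patterns order the chain with probability one. In a continuous state space this inference needs an argument beyond the existence of an ordering sequence. The result is known (see Cottrell et al. 1998), and Appendix C proves it in the following form, using Flanagan's idea of two intervals.

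**Theorem 2.** *Assume $0<\epsilon<1$ and (2). Let the initial weights be distinct, and let the patterns be drawn independently from a distribution $\mu$ on $[0,1]$ without atoms. Then the first time $\tau$ at which the state is ordered is finite with probability one. If $0$ and $1$ belong to the support of $\mu$, there are constants $L$ and $p>0$, independent of the initial weights, such that $\Pr(\tau>kL)\le(1-p)^k$ for all integers $k\ge1$.*

## 4 Summary and discussion

Repeating the weight of the first neuron makes the weight of the last neuron the one farthest from it. On a line, a farthest point is an extreme point. Repeating that extreme weight then lines up all the others on one side of it. The procedure resembles the double sweep which finds a longest path in a tree (Handler 1973).

Strict decrease of $H$ along the whole chain is essential to this argument. It does not cover the step function of Cottrell and Fort on long chains, which also lies outside the hypothesis of Erwin et al. The argument also relies on the input space being a line, and says nothing about maps in higher dimensions.

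## Appendix A: proof of ordering

**Lemma 1.** *Let $r$ be an end neuron whose weight differs from all other weights. If the pattern $v=w_r$ is presented sufficiently often, then $|w_s-w_r|$ becomes strictly increasing in $|s-r|$. Meanwhile $w_r$ does not move, and every other weight stays strictly on its own side of $w_r$.*

*Proof.* Neuron $r$ is at distance zero from the pattern, so it wins and does not move. By (3), each of the other differences $w_s-w_r$ is multiplied by a positive number, so $r$ is again the only closest neuron. After $n$ presentations,

$$w_s(n)-w_r=a_{|s-r|}^{\,n}\,[w_s(0)-w_r].\tag{8}$$

The brackets are nonzero for $s\ne r$, and $0<a_1<\dots<a_{N-1}$. The claim follows for large $n$. ∎

*Proof of Theorem 1 for distinct weights.* Apply Lemma 1 with $r=1$. Now $w_N$ is strictly farther from $w_1$ than any other weight is, so it is strictly the largest or strictly the smallest weight.

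Apply Lemma 1 with $r=N$. The other weights all remain on one side of $w_N$, and their distances from it increase in the order $w_{N-1},w_{N-2},\dots,w_1$. The state is therefore ordered, and by (6) and (7) it stays so. ∎

## Appendix B: separation of coincident weights

**Lemma 2.** *If a state is not exceptional and two of its weights coincide, then some pattern increases the number of distinct weight values, whichever of the closest neurons wins.*

*Proof.* By (3), neurons $s$ and $q$ have equal weights after an update exactly when

$$a_i(w_s-v)=a_j(w_q-v),\qquad i=|s-r|,\quad j=|q-r|.\tag{9}$$

Unless $w_s=w_q$ and $a_i=a_j$, this equation has at most one solution $v$. Discard these finitely many solutions, for all $s$, $q$ and $r$. A remaining pattern merges no distinct weights, and it separates equal weights whenever $a_i\ne a_j$.

If all weights are equal, any remaining pattern will do. Indeed, by (4) the factors $a_{|s-r|}$, $1\le s\le N$, can all agree only if $N\le3$ and $a_0=a_1$.

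Otherwise fix $s\ne q$ with $w_s=w_q$. By (4), $a_i=a_j$ forces $r=(s+q)/2$ if $|s-q|>1$, and $r\in\{s,q\}$ if $|s-q|=1$. So all winners which could fail to separate $s$ from $q$ carry one and the same weight value. Choose a remaining pattern close to a different weight value. ∎

The resulting state has at least two weight values and so is not exceptional. After at most $N-1$ applications of Lemma 2, each pattern being chosen for the current state, the weights are distinct. Together with Appendix A, this proves Theorem 1.

## Appendix C: ordering by random patterns

Two distinct weights are already ordered, so let $N\ge3$. By (9), only finitely many patterns can merge distinct weights in a given state. Since $\mu$ has no atoms, the weights remain distinct with probability one. Put

$$c=\tfrac12(1-a_{N-2})>0,\qquad \rho=\min_{1\le k\le N-2}\frac{a_{k+1}}{a_k}>1.\tag{10}$$

Choose an integer $m$ with $c\rho^m\ge2$, and put $\delta=c\,a_0^m/2$.

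**Lemma 3.** *Suppose that the weights are distinct, that $w_r$ is the smallest, and that all others are at least $c$. After any $m$ patterns from $[0,\delta)$, we have $w_s<w_q$ whenever $|s-r|<|q-r|$.*

*Proof.* Every update satisfies $w_s(t+1)\ge a_0w_s(t)$. During the $m$ steps we therefore have $w_s\ge2\delta>2v$ for $s\ne r$, so neuron $r$ wins as long as its weight is the smallest. It remains the smallest, because

$$a_0(w_r-v)<a_0(w_s-v)\le a_{|s-r|}(w_s-v).$$

For $s\ne r$ and $a=a_{|s-r|}$, iterating (3) gives $w_s(m)=a^mw_s(0)+(1-a^m)\bar v$, where $\bar v$ is a weighted mean of the patterns. Hence

$$c\,a^m\le w_s(m)\le a^m+\delta<2a^m.$$

If $1\le|s-r|<|q-r|$, it follows that

$$w_s(m)<2a_{|s-r|}^m\le c\rho^m a_{|s-r|}^m\le c\,a_{|q-r|}^m\le w_q(m).\qquad∎$$

*Proof of Theorem 2.* Suppose first that $0$ and $1$ lie in the support of $\mu$. Consider one pattern from $[\frac12,1]$, followed by $m$ patterns from $[0,\delta)$ and $m$ patterns from $(1-\delta,1]$.

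The first pattern leaves a weight of at least $c$ at every neuron within distance $N-2$ of the winner, hence at all neurons but at most one. Lemma 3 thus applies to the next $m$ patterns, and after them the largest weight belongs to an end neuron. The last of these patterns is below $\frac12$, so by symmetry all weights but the largest are now at most $1-c$. Lemma 3, reflected by $w\mapsto1-w$, shows that the final $m$ patterns order the chain.

Such a block has length $L=2m+1$ and probability

$$p=\mu([\tfrac12,1])\;\mu([0,\delta))^m\;\mu((1-\delta,1])^m>0.$$

Successive blocks are independent, which gives $\Pr(\tau>kL)\le(1-p)^k$.

In general, let $[\alpha,\beta]$ be the smallest closed interval carrying $\mu$. A weight which enters this interval never leaves it. Once all weights have entered, the previous case applies after an affine change of scale. We show that each weight enters with probability one.

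Choose $\gamma_1<\dots<\gamma_4$ with $\mu([0,\gamma_i])=i/5$; these points lie in $(\alpha,\beta)$. Call a step *good* for neuron $s$ if $v\in[\gamma_1,\gamma_4]$ and $|s-r|\le N-2$. A weight outside $[\alpha,\beta]$ can neither move away from that interval nor jump over it, and a good step advances it by at least $2c\min(\gamma_1-\alpha,\beta-\gamma_4)$. It therefore suffices that every neuron has infinitely many good steps with probability one. For $1<s<N$ this is immediate.

For $s=N$, fix a closed interval $J\subset(\gamma_2,\gamma_3)$ with $\mu(J)>0$. Any $\ell$ consecutive patterns from $J$ bring $w_2$ within distance $a_{N-2}^{\ell}$ of $J$, hence into $(\gamma_2,\gamma_3)$ for a suitable fixed $\ell$. If then $w_1<w_2$, neuron 1 cannot win a pattern in $[\gamma_3,\gamma_4]$. If $w_1>w_2$, it cannot win one in $[\gamma_1,\gamma_2]$. Whatever the past, the next $\ell+1$ steps thus contain a good step for $N$ with probability at least $\mu(J)^\ell/5$, so infinitely many occur with probability one. The case $s=1$ is symmetric. ∎

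[^1]: They express order by the formula $|r-s|<|r-q|\Leftrightarrow|w_r-w_s|<|w_r-w_q|$, and identify it with ascending or descending order. The formula cannot be meant literally for all triples. For $N\ge3$ it would make $w_2$ the midpoint of two distinct weights $w_1$ and $w_3$, and the pattern $v=w_1$ destroys this property because $a_1<a_2$.

[^2]: Our account of Flanagan's argument rests on the abstract of Flanagan (1997) and on our recollection of Flanagan (1996). For Budinich and Taylor (1995) we rely on the abstract. We have not compared our proof with these full texts line by line. None of the proofs here depends on a cited result.
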